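# Efficient Global Optimization Follows the Arcsine Law Until the Nugget Stops It

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient global optimization (EGO) is known to be no-regret when a positive nugget $\epsilon$ is added to its covariance matrix. We determine what the nugget does to the regret itself, for a fixed objective and an arbitrary initial design. Consider the squared exponential (SE) kernel on a box in dimension $d\ge2$, and any objective in its reproducing kernel Hilbert space. Without a nugget, EGO is no-regret if and only if the objective has infinitely many global minimizers. Otherwise its queries equidistribute to the product arcsine law, whatever the objective, and its average regret converges to the mean optimality gap under that law. A small nugget ends this exploration after asymptotically $\frac1{d!}\big(\log\log\frac1\epsilon/\log\log\log\frac1\epsilon\big)^d$ queries. For nondegenerate minima and a budget of $T$ evaluations, we show that $\epsilon=T^{-\beta}$ with any $\beta>1$ is asymptotically optimal among all nuggets in $[0,1]$, including the leading constant. For Matérn kernels we find the corresponding orders. At nondegenerate minima, Matérn EGO without a nugget is no-regret exactly when $\nu\le2$.

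## 1 Introduction

Efficient global optimization (EGO) [9] minimizes an expensive deterministic function $f$ over a box $C\subset\mathbb R^d$. It fits a Gaussian process (GP) to the observations and evaluates $f$ where the expected improvement (EI) is largest. Implementations usually add a small nugget $\epsilon$ to the diagonal of the covariance matrix, to keep its factorization stable.

The best value found by EGO is fairly well understood. In [16], the queries were shown to be dense for a class of kernels that includes the Matérn family but excludes the squared exponential (SE) kernel. Simple regret rates were proved in [6] and sharpened in [17]. Less is known about the cumulative regret $R_T$, which charges every query.

In [18], Wang et al. proved that EGO with a fixed positive nugget, which they call *practical EGO*, is no-regret. They asked whether the same holds for $\epsilon=0$. They also studied the choice of $\epsilon$, noting that their conclusions concern an upper bound and not the regret itself.

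Two negative results have since appeared, both for Matérn kernels. As reported in [11], the revised version of [18] gives a one-dimensional example with $\nu=5/2$ in which EGO, started at the minimizer, has linear regret. In [11, Theorem 2], Liu proved linear regret when the optimality gap grows at least like the $q$th power of the distance to the minimizer, with $1\le q<\nu$. That theorem requires the initial design to contain the minimizer unless $q=1$, in which case the minimizer is a corner of the box. For the SE kernel, the available evidence points the other way. In the one-dimensional example of [19], the queries converge to the minimizer so quickly that $R_T$ is bounded.

Two questions therefore remain. *For which objectives is EGO no-regret? Which nugget minimizes the actual regret?* We make three contributions.

- We answer the first question for every function in the reproducing kernel Hilbert space (RKHS) of the SE kernel, in every dimension $d\ge2$. If the set of minimizers is infinite, then $R_T=O(\log^dT)$. If it is finite, the queries equidistribute to the product arcsine law and $R_T/T$ has an explicit positive limit.
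- We find the asymptotic regret jointly in $T$ and $\epsilon$, with the exact leading constant for the SE kernel. Together with a lower bound for large nuggets, this identifies asymptotically optimal nuggets.
- For Matérn kernels, we remove the initialization condition of [11], show that $\nu=2$ is the threshold for nondegenerate minima, and find the order of the regret under the best nugget.

Section 2 fixes the setting. Section 3 treats EGO without a nugget, and Section 4 treats the effect of the nugget. Section 5 gives examples and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian Process

Let $k$ be the SE kernel $\exp(-|x-x'|^2/2l^2)$ or a Matérn kernel of smoothness $\nu>0$, with fixed hyper-parameters and $k(x,x)=1$. Rescaling the box lets us take $l=1$. The Matérn spectral density is comparable to $(1+|\xi|^2)^{-\nu-d/2}$, and its RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$ (see [6]).

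Given samples $x_1,\dots,x_t$, put $K_t=[k(x_i,x_j)]_{i,j}$ and $\mathbf k_t(x)=[k(x_i,x)]_i$. With nugget $\epsilon\in[0,1]$, the posterior mean and variance are
$$
\mu_t(x)=\mathbf k_t(x)^\top(K_t+\epsilon I)^{-1}f_{1:t},\qquad
\sigma_t^2(x)=1-\mathbf k_t(x)^\top(K_t+\epsilon I)^{-1}\mathbf k_t(x).
$$
The observations $f_{1:t}=[f(x_i)]_i$ are exact.

### 2.2 Expected Improvement

Let $f_t^+=\min_{i\le t}f(x_i)$ and $\tau(z)=z\Phi(z)+\phi(z)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Then
$$
EI_t(x)=\sigma_t(x)\,\tau\!\left(\frac{f_t^+-\mu_t(x)}{\sigma_t(x)}\right).
$$
When $\epsilon=0$, this is read as zero at sampled points. The algorithm starts from $T_0\ge1$ arbitrary distinct points. For $t>T_0$ it queries any $x_t\in\arg\max_C EI_{t-1}$.

### 2.3 Additional Background

Write $f^*=\min_Cf$, $\Delta=f-f^*$ and $X^*=\{x\in C:\Delta(x)=0\}$. The instantaneous and cumulative regrets are $r_t=\Delta(x_t)$ and $R_T=\sum_{t\le T}r_t$. A run is *no-regret* if $R_T/T\to0$.

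On $C=\prod_j[a_j,b_j]$, the *product arcsine law* and the mean gap under it are
$$
d\rho=\prod_{j=1}^d\frac{dx^{(j)}}{\pi\sqrt{(x^{(j)}-a_j)(b_j-x^{(j)})}},\qquad \bar\Delta=\int_C\Delta\,d\rho .
$$

The positive constants $c,A$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on $k,C,f,T_0$ and on fixed exponents. They never depend on $T$, $\epsilon$, the initial points or the tie-breaking. The symbol $\sim$ means that the ratio tends to one.

## 3 Regret Bound

### 3.1 Assumptions and Preliminary Results

The first assumption is in force throughout.

**Assumption 3.1.** The set $C$ is a box with nonempty interior. The objective lies in the RKHS $\mathcal H$ of $k$ on $C$, and $\|f\|\le B$ with $B\ge1$.

In particular $0\le\Delta\le2B$. The second assumption is used only where stated.

**Assumption 3.2.** The set $X^*$ is finite, and $\Delta(x)\gtrsim\operatorname{dist}(x,X^*)^q$ on $C$ for some $q>0$. For a Matérn kernel, $q<\nu$.

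For the SE kernel, Assumption 3.2 holds whenever $X^*$ is finite (Theorem A.2). We call $f$ *nondegenerate* if $X^*$ is finite and $\Delta\asymp\operatorname{dist}(\cdot,X^*)^2$. This holds, for instance, when $f$ is $C^2$ and every global minimizer is interior with a positive definite Hessian.

Let $\delta_t=f_t^+-f^*$ and $\bar\sigma_t=\max_C\sigma_t$. A *query* is an index $t$ with $T_0<t\le T$. For queries, define
$$
s_t=\sigma_{t-1}(x_t),\qquad M_t=EI_{t-1}(x_t),\qquad w_t=\max\{r_t,M_t\}.
$$
Both $s_t$ and $M_t$ are positive. We measure the progress of a run by
$$
L=\max\Big\{1,\ \max_{T_0<t\le T}\log(1/M_t)\Big\}.
$$

For $S\subset C$ and $a>0$, consider sequences $y_1,\dots,y_n\in S$ in which each $y_i$ has posterior standard deviation at least $a$ given $y_1,\dots,y_{i-1}$, with nugget $\epsilon$. Let $P(S,a)$ be the largest length $n\le T$ of such a sequence. Appendix B bounds $P(S,a)$ and relates SE determinants to polynomial interpolation.

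### 3.2 Instantaneous Regret Bound

**Lemma 3.3.** Let $\epsilon\in[0,1]$ and $c_B=1+B/\tau(-B)$. The following hold for every query $t$.

1. $\delta_{t-1}\le c_BM_t$ and $r_t\le\delta_{t-1}+(B+\sqrt{2L})s_t$.
2. If $r_t\ge2\delta_{t-1}$, then $s_t\ge r_t\bar\sigma_{t-1}/(8B)$.
3. For every later query $u$, $M_u\le(3B+2)\max\{\sigma_{t-1}(x_t),\sigma_{t-1}(x_u)\}$.
4. If $L$ exceeds a constant depending on $B$, then $\sigma_T(x)\le\max\{e^{-L/2},2\Delta(x)/\sqrt L\}$ for all $x\in C$.

Part 1 follows the arguments of [6, 12, 18]. Part 2 says that a costly query maximizes the posterior standard deviation up to a controlled factor. Part 3 handles queries that improve the incumbent but have very small variance, and so allows arbitrary initial designs. Parts 1 and 3 give a counting principle.

**Lemma 3.4.** There is $c_0=c_0(B)>0$ such that, for all $S\subset C$ and $a>0$, the queries satisfy
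$$
\#\{t:x_t\in S,\ M_t\ge a\}\le2P(S,c_0a)+1,\tag{1}
$$
$$
\#\{t:x_t\in S,\ w_t\ge a\}\le3P(S,c_0a/\sqrt L)+1.\tag{2}
$$

### 3.3 Cumulative Regret Bound

**Theorem 3.5.** Let $k$ be the SE kernel, $d\ge2$ and $\epsilon=0$. For every $f\in\mathcal H$ and every run of EGO, the following hold.

1. If $X^*$ is finite, the empirical measure of $x_1,\dots,x_T$ converges weakly to $\rho$, and
$$\lim_{T\to\infty}R_T/T=\bar\Delta>0 .$$
2. If $X^*$ is infinite, then $R_T=O(\log^dT)$.

**Proof Sketch for Theorem 3.5.** Near an isolated minimizer, only boundedly many queries have $w_t\in(a^{1+\theta},a]$ for a given very small $a$. Local refinement thus drives EI down to $e^{-L}$ using only $O(\log L)$ queries at those scales. Lowering EI to the same level on the rest of the box takes about $(\log L/\log\log L)^d$ queries, and for $d\ge2$ these dominate.

By Lemma 3.3(2), the dominant queries nearly maximize the determinant of the covariance matrix. We show that, after a negligible modification, they also nearly maximize a polynomial Vandermonde determinant. The theorem of Berman, Boucksom and Witt Nyström [1] then identifies their distribution. If $X^*$ is infinite, it contains a continuum, on which EI decays too slowly for this mechanism to operate.

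**Theorem 3.6.** Let $k$ be a Matérn kernel, $d\ge1$ and $\epsilon=0$. For every run of EGO, the following hold.

1. Under Assumption 3.2, $R_T\asymp T$ as $T\to\infty$.
2. If $\Delta(x)\lesssim|x-x^*|^\nu$ for some $x^*\in X^*$, then $R_T=o(T)$.

In particular, EGO is no-regret on a nondegenerate objective if and only if $\nu\le2$.

**Remark 3.7.** The condition $d\ge2$ in Theorem 3.5 cannot be dropped, by [19, Theorem 3]. The linear regret is due to the acquisition function, since GP-UCB has bounded regret on the same SE function class [8].

## 4 Effect of the Nugget

We now let the nugget depend on the budget, keeping it constant during each run. For a fixed $\kappa\ge1$, consider any sequence of runs with
$$
T\to\infty,\qquad\epsilon\to0,\qquad\epsilon^\kappa T\le1.\tag{3}
$$
This includes $\epsilon=0$. Define $N(0)=\infty$ and $N(\epsilon)=\Lambda(\log(1/\epsilon))$, where
$$
\Lambda(L)=\frac1{d!}\Big(\frac{\log L}{\log\log L}\Big)^d\quad\text{(SE)},\qquad
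\Lambda(L)=L^{d/(2\nu)}\quad\text{(Matérn)}.
$$

Call $t$ a *floor query* if $w_t<\epsilon^{1/3}$, and a *regular query* otherwise. Let $F_T\ge0$ be the total regret of the floor queries. There are none when $\epsilon=0$.

**Theorem 4.1.** Suppose Assumption 3.2 and (3) hold.

1. For the SE kernel with $d\ge2$, there are $(1+o(1))\min\{T,N(\epsilon)\}$ regular queries, their empirical measure converges weakly to $\rho$, and
$$R_T=(\bar\Delta+o(1))\min\{T,N(\epsilon)\}+F_T .$$
2. For a Matérn kernel, $R_T-F_T\asymp\min\{T,N(\epsilon)\}$.

In both cases, $F_T\lesssim1+\sqrt{\epsilon T}\log(1/\epsilon)$ when $\epsilon>0$.

The nugget therefore caps the number of costly queries at about $N(\epsilon)$. The next theorem shows that the price $\sqrt{\epsilon T}$ is actually paid, up to logarithms.

**Theorem 4.2.** Let $f$ be nondegenerate, and let $k$ be the SE kernel or a Matérn kernel with $\nu>2$. For all large $T$ and all $\epsilon\in[0,1]$,
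$$1+R_T\gtrsim\sqrt{\epsilon T/\log T}.$$

**Corollary 4.3 (Optimal nugget).** In the setting of Theorem 4.2, suppose $d\ge2$ if $k$ is the SE kernel.

1. If $\epsilon=T^{-\beta}$ with $0<\beta<1$, then $R_T=T^{(1-\beta)/2+o(1)}$.
2. If $\epsilon=T^{-\beta}$ with $\beta>1$, then
$$
R_T\sim\frac{\bar\Delta}{d!}\Big(\frac{\log\log T}{\log\log\log T}\Big)^d\quad\text{(SE)},\qquad
R_T\asymp(\log T)^{d/(2\nu)}\quad\text{(Matérn)}.
$$
3. No choice of $\epsilon\in[0,1]$, even one depending on $T$ and $f$, improves on part 2 by more than a factor $1+o(1)$ for the SE kernel, or a constant factor for a Matérn kernel.

**Remark 4.4.** The upper bound of [18] suggested that regret is not monotone in $\epsilon$. The results above confirm this for the regret itself, and show that the two sides are very unequal. A nugget polynomially larger than $1/T$ costs polynomial regret. In the other direction, under the hypotheses of Theorem 4.1, the no-regret property holds exactly when $N(\epsilon)=o(T)$. This means $\log\log(1/\epsilon)=o(T^{1/d}\log T)$ for the SE kernel and $\log(1/\epsilon)=o(T^{2\nu/d})$ for a Matérn kernel.

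## 5 Examples

Take the SE kernel, $C=[-1,1]^d$, $\epsilon=0$ and $f(x)=-e^{-|x|^2/2}$. For $d=1$ and a start at the origin, $R_T$ is bounded [19]. For $d\ge2$, Theorem 3.5 gives
$$
R_T/T\to1-\big(e^{-1/4}I_0(1/4)\big)^d
$$
from every initial design, where $I_0$ is the modified Bessel function of the first kind. For $d=2$ the limit is about $0.374$. Uniform random sampling has average regret about $0.268$ on the same function, so EGO is eventually worse than random search in this metric.

Next take $d=2$ and $f(x)=(|x|^2-1/4)^2e^{-|x|^2/2}$. The minimizers form a circle, so $R_T=O(\log^2T)$. Adding any positive multiple of $|x-z|^2e^{-|x|^2/2}$, with $z$ on that circle, makes the minimizer unique and the regret linear.

## 6 Conclusions

For the SE kernel in dimension at least two, EGO without a nugget is no-regret only on objectives with infinitely many minimizers. On every other objective in the RKHS, its limiting design depends on the box alone. A nugget stops this exploration, and at nondegenerate minima any nugget $T^{-\beta}$ with $\beta>1$ is asymptotically optimal.

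These results assume fixed hyper-parameters, exact arithmetic and exact maximization of EI. They are not uniform in $f$, and the iterated logarithms should not be read as predictions at practical budgets. We have not classified the SE case in dimension one, or found the Matérn constants.

## Appendix A. Background

Write $k_x=k(x,\cdot)$. The posterior variance satisfies
$$
\sigma_t^2(x)=\min_{v\in\mathbb R^t}\Big\|k_x-\sum_iv_ik_{x_i}\Big\|^2+\epsilon|v|^2,\tag{4}
$$
and $\mu_t(x)=\sum_iv_if(x_i)$ at the minimizing $v$. Hence $\sigma_t\le1$ and $|f-\mu_t|\le B\sigma_t$. Also, $\sigma_t$ is nonincreasing in the set of samples and nondecreasing in $\epsilon$. By Cauchy–Schwarz, every $g\in\mathcal H$ satisfies
$$
|g(x)|\le\sigma_t(x)\Big(\|g\|^2+\epsilon^{-1}\sum_{i\le t}g(x_i)^2\Big)^{1/2}.\tag{5}
$$
If $g$ vanishes at the samples, this holds without the sum, also for $\epsilon=0$.

The function $\tau$ is positive and strictly increasing, and $z\le\tau(z)\le z_++1$. From $\tau(-z)=\int_0^\infty v\,\phi(z+v)\,dv$ we get
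$$
e^{-z^2-2}\le\tau(-z)\le e^{-z^2/2}\qquad(z\ge0).\tag{6}
$$
Whenever $\sigma=\sigma_t(x)>0$, the bound $|f-\mu_t|\le B\sigma_t$ gives
$$
\sigma\,\tau\Big(\frac{\delta_t-\Delta(x)}\sigma-B\Big)\le EI_t(x)\le\sigma\,\tau\Big(\frac{\delta_t-\Delta(x)}\sigma+B\Big).\tag{7}
$$

The SE kernel has the expansion $k(x,y)=e^{-(|x|^2+|y|^2)/2}\sum_\alpha x^\alpha y^\alpha/\alpha!$. Its RKHS therefore consists of restrictions of entire functions, and a polynomial $p=\sum p_\alpha x^\alpha$ satisfies
$$
\|e^{-|x|^2/2}p\|^2\le\sum_\alpha\alpha!\,p_\alpha^2.\tag{8}
$$
If $\deg p\le m$ with $m\ge1$, then Bernstein's growth inequality in each variable, followed by Cauchy's estimate, gives
$$
\max_\alpha|p_\alpha|\le A^m\max_C|p|.\tag{9}
$$

Let $J_m=\{\alpha:|\alpha|\le m\}$ and $n_m=|J_m|\sim m^d/d!$. For a finite set $J$ of multi-indices and a tuple $Y$ of $|J|$ points, put $V_J(Y)=|\det[y^\alpha]_{y\in Y,\alpha\in J}|$. Let $V_m^*$ be the maximum of $V_{J_m}$ over $C^{n_m}$. We use two published theorems.

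**Theorem A.1** ([1]; see [5, Theorem 7])**.** If $Y_m\in C^{n_m}$ and $V_{J_m}(Y_m)\ge e^{-o(mn_m)}V_m^*$ as $m\to\infty$, then the empirical measures of $Y_m$ converge weakly to the pluripotential equilibrium measure of $C$.

The equilibrium measure of a product is the product of the equilibrium measures [4], so for a box it is $\rho$. The theorem also applies along subsequences of degrees, since the missing degrees can be filled with exact maximizers.

**Theorem A.2** (Łojasiewicz; see [3, Sections 2 and 6])**.** Let $g$ be real analytic near $C$, with nonempty zero set $Z$ in $C$. Then $Z$ has finitely many connected components, and $|g|\ge c\operatorname{dist}(\cdot,Z)^q$ on $C$ for some $c,q>0$.

## Appendix B. Preliminary Results

Define the widths and sublevel sets
$$
\omega_i(S)=\inf_{\dim U\le i}\ \sup_{x\in S}\operatorname{dist}(k_x,U),\qquad\omega_i=\omega_i(C),\qquad S_a=\{x\in C:\Delta(x)\le a\},
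$$
where $U$ ranges over subspaces of $\mathcal H$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance matrix of $n$ points of $S$. They sum to $n$, and the Eckart–Young theorem gives
$$
\sum_{j>i}\lambda_j\le n\,\omega_i(S)^2.\tag{10}
$$
The comparison of greedy sequences with widths goes back to [7, 14]. The determinant argument with an auxiliary nugget follows [8, 15], and a related global Matérn estimate appears in [17].

**Lemma B.1.** Let $S\subset C$ have diameter at most $r$.

1. For the SE kernel, $\omega_{n_{j-1}}(S)\le(\sqrt2r)^j/\sqrt{j!}$ for $j\ge1$. Moreover,
$$\log(1/\omega_n)=\tfrac12m\log m+O(m)\qquad(n_m\le n<n_{m+1},\ m\ge1).\tag{11}$$
2. For a Matérn kernel, there is $D_0$ such that $\omega_i(S)\lesssim r^\nu i^{-\nu/d}$ for $i\ge D_0$.
3. Under Assumption 3.2, there are $D$ and $\theta\in(0,1/6]$ such that $\omega_D(S_a)\le a^{1+3\theta}$ for all small $a$.

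*Proof.* Identify $k_x$ with $e^{\mathrm i\xi\cdot x}$ in the $L^2$ space of the spectral measure, viewed as a real Hilbert space. Approximating subspaces may be chosen in this larger space and then projected back. Fix $y\in S$. The Taylor polynomials of degree $j-1$ in $x-y$ lie in a space of dimension at most $n_{j-1}$, and the remainder is at most $|\xi\cdot(x-y)|^j/j!$.

(1) Here $\xi$ is standard normal, so the squared norm of the remainder is at most $r^{2j}(2j-1)!!/j!^2\le(2r^2)^j/j!$. This proves the first claim and the upper bound on $\omega_n$.

If $\dim U<n_{m+1}$, some nonzero $g=e^{-|x|^2/2}p$ with $\deg p\le m+1$ is orthogonal to $U$. By (8) and (9),
$$\sup_C\operatorname{dist}(k_x,U)\ge\max_C|g|/\|g\|\ge e^{-O(m)}/\sqrt{m!}.$$

(2) Fix an integer $j>\nu$. Use the Taylor polynomial on $|\xi|\le1/r$ and zero elsewhere. The squared error is at most a constant times
$$\int\min\{1,(r|\xi|)^{2j}\}|\xi|^{-2\nu-d}\,d\xi\lesssim r^{2\nu}.$$
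Thus $\omega_{D_0}(S)\lesssim r^\nu$ with $D_0=n_{j-1}$. For general $i$, cut $S$ by a grid into $\lfloor(i/D_0)^{1/d}\rfloor^d$ pieces and add their subspaces.

(3) The set $S_a$ is covered by $|X^*|$ sets of diameter $O(a^{1/q})$. Apply part 1 with a fixed $j>q$, or part 2 with $\nu>q$. ∎

**Lemma B.2.** Let $n=P(S,a)$, $D\ge1$, and $\epsilon'\in(0,1]$ with $\epsilon'\ge\epsilon$. Then
$$
n\big[\log(1+a^2/\epsilon')-\omega_D(S)^2/\epsilon'\big]\le D\log\big(1+n/(D\epsilon')\big).\tag{12}
$$
If also $\omega_D(S)^2\le\epsilon'$, then
$$
n\big[\log(a^2/\epsilon')-2\big]\le D\log(1/\epsilon').\tag{13}
$$
For $a\le e^{-2}$ and $\epsilon\le a^4$, the following hold as well.

1. If $\omega_D(S)\le a^2$, then $P(S,a)\le4D$. In particular, $P(C,a)\lesssim\log^d(1/a)$ for the SE kernel.
2. For a Matérn kernel and $S$ of diameter at most $r$, $P(S,a)\lesssim r^da^{-d/\nu}+\log(1/a)$.

*Proof.* Take a sequence realizing $n$, with covariance matrix $K$. Raising the nugget to $\epsilon'$ only increases its successive variances. The Cholesky factorization of $K+\epsilon'I$ therefore gives
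$$
n\log(1+a^2/\epsilon')\le\log\det(I+K/\epsilon')=\sum_i\log(1+\lambda_i/\epsilon').\tag{14}
$$
Bound the first $D$ terms by concavity and the others by (10). This proves (12). Its right side is at most $D\log(1/\epsilon')+n$, which proves (13). Part 1 follows from (13) with $\epsilon'=a^4$, and from (11).

For part 2, (10) and Lemma B.1(2) give, for $i>2D_0$,
$$
\frac{\lambda_i}{a^2}\le\frac{2n}{ia^2}\,\omega_{\lfloor i/2\rfloor}(S)^2\le u\Big(\frac ni\Big)^{1+2\nu/d},\qquad u=\frac{Ar^{2\nu}n^{-2\nu/d}}{a^2}.
$$
With $\epsilon'=a^2$, (14) becomes
$$
n\log2\le2D_0\log(1+n/a^2)+n\int_0^1\log(1+uv^{-1-2\nu/d})\,dv .
$$
If $u$ is below a suitable constant, the integral is at most $1/4$, and so $n\lesssim\log(1/a)$. Otherwise $n\lesssim r^da^{-d/\nu}$. ∎

Let $G_m$ be the maximum of $\det K(Y)$ over $Y\in C^{n_m}$, where $K(Y)$ is the SE covariance matrix of $Y$. In [10], truncated kernel expansions were used to construct approximate maximizers. We need a statement about all near-maximizers.

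**Lemma B.3.** If $m\to\infty$ and $Y\in C^{n_m}$ satisfies $\det K(Y)\ge e^{-o(mn_m)}G_m$, then the empirical measure of $Y$ converges weakly to $\rho$.

*Proof.* Write $n=n_m$, and let $H\ge1$ bound the absolute values of the coordinates on $C$.

*Adding a point.* Let $J\subset J_m$, $\alpha\in J_m\setminus J$ and $|Y'|=|J|$. The determinant defining $V_{J\cup\{\alpha\}}(Y',y)$ is a polynomial in $y$ of degree at most $m$, and one of its coefficients is $\pm V_J(Y')$. By (9), some $y\in C$ satisfies
$$
V_{J\cup\{\alpha\}}(Y',y)\ge A^{-m}V_J(Y').\tag{15}
$$
Starting from the empty set gives $V_m^*\ge A^{-mn}$.

*A dominant minor.* Put $J!=\prod_{\alpha\in J}\alpha!$. By the Cauchy–Binet formula,
$$
\det K(Y)=e^{-\sum_{y\in Y}|y|^2}\sum_{|J|=n}\frac{V_J(Y)^2}{J!}.
$$
In particular $G_m\ge e^{-O(n)}(V_m^*)^2/J_m!$. For $|J|=n$, define the excess degree
$$
\chi(J)=\sum_{\alpha\in J}|\alpha|-\sum_{\alpha\in J_m}|\alpha|=\sum_{\alpha\in J\triangle J_m}\big||\alpha|-m\big| .
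$$
We have $\sum_Je^{-\chi(J)/m}\le e^n(\sum_\alpha e^{-|\alpha|/m})^n\le e^n(2m)^{dn}=e^{o(mn)}$. Hence some $J$, with $\chi=\chi(J)$, satisfies
$$
V_J(Y)^2\,e^{\chi/m}\,\frac{J_m!}{J!}\ge e^{-o(mn)}(V_m^*)^2.\tag{16}
$$

*The set $J$ is close to $J_m$.* Hadamard's inequality gives $V_J(Y)^2\le n^nH^{2(mn+\chi)}$. We also have $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$. Further, $j!/m!\ge m^{j-m}$ for $j>m$, and $m!/j!\ge(m/e)^{m-j}$ for $j\le m$. These factorial bounds yield
$$J_m!/J!\le d^{mn+\chi}(e/m)^\chi.$$
Substituting in (16) and using $V_m^*\ge A^{-mn}$ gives $(cm)^\chi\le e^{O(mn)}$. So $\chi=O(mn/\log m)$.

Let $p=|J\setminus J_m|$. For each fixed $\zeta>0$,
$$p\le n_{\lfloor(1+\zeta)m\rfloor}-n_m+\chi/(\zeta m).$$
Thus $p=o(n)$, and the total degree of $J\setminus J_m$ is at most $pm+\chi=o(mn)$. Cancelling common factors now gives $J_m!/J!\le d^{pm+\chi}=e^{o(mn)}$. By (16), $V_J(Y)\ge e^{-o(mn)}V_m^*$.

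*Replacing $p$ points.* Expand $V_J(Y)$ along the columns in $J\setminus J_m$. Some subtuple $Y'$ of $n-p$ points satisfies
$$V_{J\cap J_m}(Y')\ge n^{-p}H^{-(pm+\chi)}V_J(Y).$$
Applying (15) $p$ times extends $Y'$ to a tuple $Y''$ with $V_{J_m}(Y'')\ge e^{-o(mn)}V_m^*$. Theorem A.1 applies to $Y''$, which differs from $Y$ in $o(n)$ points. ∎

## Appendix C. Instantaneous Regret Bound Proof

*Proof of Lemma 3.3.* (1) Let $x^*\in X^*$ and $\sigma=\sigma_{t-1}(x^*)$. If $\sigma=0$, then $x^*$ has been sampled and $\delta_{t-1}=0$. Otherwise (7) gives $M_t\ge\delta_{t-1}-B\sigma$ and $M_t\ge\sigma\tau(-B)$. Hence $\delta_{t-1}\le c_BM_t$.

Put $z=(r_t-\delta_{t-1})/s_t-B$. If $z\ge0$, then (6) and (7) give $e^{-L}\le M_t\le e^{-z^2/2}$. So $z\le\sqrt{2L}$ in every case.

(2) Apply (7) at a maximizer of $\sigma_{t-1}$ and at $x_t$. Since $s_t\le\bar\sigma_{t-1}\le1$,
$$
s_t\,\tau(-3B/\bar\sigma_{t-1})\le M_t\le s_t\,\tau\big(B-r_t/(2s_t)\big).
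$$
Strict monotonicity of $\tau$ gives $r_t/(2s_t)\le4B/\bar\sigma_{t-1}$.

(3) Since $(\delta_{t-1}-r_t)_+=\delta_{t-1}-\delta_t$, (7) gives
$$
\delta_{t-1}-r_u-B\sigma_{t-1}(x_u)\le EI_{t-1}(x_u)\le M_t\le\delta_{t-1}-\delta_t+(B+1)s_t .
$$
Therefore $\delta_t-r_u\le B\sigma_{t-1}(x_u)+(B+1)s_t$. Substitute this in
$$M_u\le(\delta_{u-1}-r_u)_++(B+1)s_u\le(\delta_t-r_u)_++(B+1)\sigma_{t-1}(x_u).$$

(4) Choose $t$ with $M_t=e^{-L}$, and let $\sigma=\sigma_{t-1}(x)\ge\sigma_T(x)$. If $\sigma>e^{-L/2}$, then (7) gives $\tau(-B-\Delta(x)/\sigma)\le e^{-L/2}$. By (6), $\Delta(x)/\sigma\ge\sqrt{L/2-2}-B$, which exceeds $\sqrt L/2$ for large $L$. ∎

*Proof of Lemma 3.4.* List the queries counted in (1) in order, and group them into consecutive disjoint pairs $t<u$. By Lemma 3.3(3), each pair contains a point $y$ with $\sigma_{t-1}(y)\ge a/(3B+2)$. The points chosen from earlier pairs were sampled before time $t$. Conditioning only on them cannot decrease the variance of $y$. So there are at most $P(S,a/(3B+2))$ pairs, which proves (1).

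By Lemma 3.3(1), $w_t\ge a$ implies $M_t\ge a/(2c_B)$ or $s_t\ge a/(2B+2\sqrt{2L})$. Count queries of the first kind as above, and those of the second kind by the definition of $P$. A small enough $c_0$ gives both (1) and (2). ∎

## Appendix D. Cumulative Regret Bound Proof

We work under (3), so that zero and positive nuggets are treated together. All estimates are understood to hold far enough along the sequence of runs.

**Lemma D.1.** Under (3), $L\to\infty$ and $\epsilon\le e^{-cL}$. If there is a floor query, then $L\asymp\log(1/\epsilon)$.

*Proof.* By (1), $T-T_0\le2P(C,c_0e^{-L})+1$. If $L$ stayed bounded along a subsequence, Lemma B.2 would bound the right side, contradicting $T\to\infty$.

Let $\epsilon>0$. Taking $g=k_x$ in (5) gives $\sigma_{t-1}^2\ge\epsilon/T$, the variance floor used in [18]. Evaluating (7) at a minimizer gives $M_t\ge\tau(-B)\sqrt{\epsilon/T}$. Hence $L\lesssim\log(1/\epsilon)$ by (3). A floor query has $M_t<\epsilon^{1/3}$, so its existence forces $L\ge\frac13\log(1/\epsilon)$. ∎

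In particular, the condition $\epsilon\le a^4$ in Lemma B.2 holds whenever $a\ge L^{-O(1)}$.

**Lemma D.2.** Under Assumption 3.2 and (3), only $O(\log L)$ regular queries have $w_t\le L^{-1/\theta}$, where $\theta$ is given by Lemma B.1(3).

*Proof.* Each such $w_t$ lies in $(a^{1+\theta},a]$ for some $a=L^{-(1+\theta)^j/\theta}$ with $j\ge0$. Since $a\ge w_t\ge e^{-L}$, only $O(\log L)$ values of $j$ occur. Regularity gives $a\ge\epsilon^{1/3}$.

Fix such an $a$. We have $a^\theta\le1/L\le c_0/\sqrt L$. By (2), the interval accounts for at most $3n+1$ queries, where $n=P(S_a,a^{1+2\theta})$. Put $\epsilon'=a^{2+6\theta}$. Then $\epsilon'\ge a^3\ge\epsilon$ and $\epsilon'\ge\omega_D(S_a)^2$, so (13) gives
$$n\,[2\theta\log(1/a)-2]\le3D\log(1/a).$$
As $\theta\log(1/a)\ge\log L\ge2$, we obtain $n\le3D/\theta$. ∎

**Proposition D.3.** Suppose Assumption 3.2 and (3) hold, and let $n_{\rm reg}$ be the number of regular queries.

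1. For the SE kernel with $d\ge2$, $n_{\rm reg}\sim\Lambda(L)\sim\min\{T,N(\epsilon)\}$, and the empirical measure of the regular queries converges weakly to $\rho$.
2. For a Matérn kernel, both $n_{\rm reg}$ and the total regret of the regular queries are of order $\Lambda(L)\asymp\min\{T,N(\epsilon)\}$.

*Proof of part 1.* Put $h=\log L$ and $\eta=e^{-\sqrt h}$. Call a query *exploratory* if $r_t\ge\eta$ and $M_t<\eta/(2c_B)$. Such a query is regular and has $r_t\ge2\delta_{t-1}$.

Let $t_1<\dots<t_n$ be the exploratory queries, and put $b_i=\bar\sigma_{t_i-1}$. Lemma 3.3(1, 2) gives
$$
s_{t_i}\ge\frac{\eta\,b_i}{8B},\qquad b_i\ge s_{t_i}\gtrsim\frac\eta{\sqrt L}=e^{-(1+o(1))h/2}.\tag{17}
$$
By (2) and Lemma B.2(1), we also have the crude bound $n\lesssim h^d$.

*Step 1: there are $O(h^{d/2})$ other regular queries.* Each belongs to one of three groups.

- Those with $M_t\ge\eta/(2c_B)$ number $O(\log^d(1/\eta))=O(h^{d/2})$, by (1) and Lemma B.2(1).
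- Those with $L^{-1/\theta}<w_t<\eta$ number at most $3P(S_\eta,a)+1$ by (2), where $a=L^{-1-1/\theta}$. The set $S_\eta$ is covered by $|X^*|$ sets of diameter $O(e^{-\sqrt h/q})$. Lemma B.1(1) with $j=O(\sqrt h)$ gives $\omega_{D'}(S_\eta)\le a^2$ for some $D'=O(h^{d/2})$. Hence $P(S_\eta,a)\le4D'$.
- Those with $w_t\le L^{-1/\theta}$ number $O(h)$, by Lemma D.2.

The last count is $O(h^{d/2})$ because $d\ge2$.

*Step 2: a lower bound on the variance.* Floor queries lie in $S_{\epsilon^{1/3}}$. By Lemma B.1(1) with a large fixed $j$, their kernel sections are within $\epsilon^\kappa$ of a subspace $U_0$ of bounded dimension. For $\epsilon=0$, take $U_0=\{0\}$.

Let $U$ be spanned by $U_0$ and the kernel sections of the initial points and regular queries up to time $t$. For all $v\in\mathbb R^t$,
$$
\operatorname{dist}(k_x,U)\le\Big\|k_x-\sum_iv_ik_{x_i}\Big\|+\epsilon^\kappa\sqrt T\,|v| .
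$$
By (3), $\epsilon^\kappa\sqrt T\le\sqrt\epsilon$. Thus (4) gives $\operatorname{dist}(k_x,U)\le\sqrt2\sigma_t(x)$. By Step 1, there is an integer $p=O(h^{d/2})$ with
$$
\sqrt2\,b_i\ge\omega_{i-1+p}\quad(i\le n),\qquad\sqrt2\,\bar\sigma_T\ge\omega_{n+p}.\tag{18}
$$

Lemma 3.3(4) gives $\bar\sigma_T\lesssim e^{-h/2}$. By (11) and (18), the degree corresponding to $n+p$ is at least $(1-o(1))h/\log h$. Since $p=o(\Lambda(L))$,
$$
n\ge(1-o(1))\Lambda(L).\tag{19}
$$

*Step 3: equidistribution.* This step parallels the analysis of pseudo-Leja sequences in [2]. Define $m$ by $n_m\le n<n_{m+1}$, and put $n'=n_m\sim n$. By (19), $h\lesssim m\log m$. Consequently
$$
\log(1/\eta)=o(m),\qquad p\log m=o(n').
$$
Let $Y$ consist of the first $n'$ exploratory points, and let $W=\prod_{i=0}^{n'-1}\omega_i^2$. By (10), $\lambda_{i+1}\le n'\omega_i^2$ for any $n'$ points, so $G_m\le(n')^{n'}W$. By (18), (11) and $\omega_i\le1$,
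$$
\prod_{i\le n'}2b_i^2\ \ge\ \prod_{i\le n'}\omega_{i-1+p}^2\ \ge\ W\omega_{2n'}^{2p}\ \ge\ e^{-o(mn')}W.\tag{20}
$$
Discarding the non-exploratory samples only increases variances. The Cholesky factorization and (17) therefore give
$$
\det(K(Y)+\epsilon I)\ge\prod_{i\le n'}s_{t_i}^2\ge e^{-o(mn')}\prod_{i\le n'}b_i^2 .
$$

By (17) and $n\lesssim h^d$, this determinant is at least $\exp(-h^{O(1)})$. All principal minors of $K(Y)$ lie in $[0,1]$, so $\det(K(Y)+\epsilon I)\le\det K(Y)+2^{n'}\epsilon$. The last term is negligible, because $\epsilon\le\exp(-ce^h)$. Combining these estimates,
$$
(n')^{n'}W\ge G_m\ge\det K(Y)\ge e^{-o(mn')}\prod_{i\le n'}b_i^2\ge e^{-o(mn')}W.\tag{21}
$$
Since $n'\log n'=o(mn')$, Lemma B.3 applies to $Y$. By Step 1 and (19), $Y$ contains all but a vanishing fraction of the regular queries. Their empirical measure therefore converges to $\rho$.

*Step 4: the number of queries.* By (20) and (21),
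$$
\prod_{i\le n'}\frac{\sqrt2\,b_i}{\omega_{i-1+p}}\le e^{o(mn')},
$$
and every factor is at least one by (18). Fix $\zeta\in(0,1)$. One of the last $\lceil\zeta n'\rceil$ factors is at most $e^{o(m)}$. For that index $i$, (11) gives
$$
b_i\le e^{o(m)}\omega_{\lfloor(1-\zeta)n'\rfloor}=\exp\big(-\tfrac12[(1-\zeta)^{1/d}+o(1)]\,m\log m\big).
$$
Compare this with (17) and let $\zeta\to0$. We get $m\log m\le(1+o(1))h$, hence $n\le(1+o(1))\Lambda(L)$. Together with (19) and Step 1, this proves $n_{\rm reg}\sim\Lambda(L)$.

The function $\Lambda$ is eventually increasing, and $\Lambda(AL)\sim\Lambda(L)$ for fixed $A>0$. Lemma D.1 thus gives $n_{\rm reg}\le(1+o(1))\min\{T,N(\epsilon)\}$. If there is no floor query, then $n_{\rm reg}=T-T_0$. If there is one, then $n_{\rm reg}\sim N(\epsilon)$ by Lemma D.1. This proves part 1.

*Proof of part 2.* We have $w_t\le3B+1$. For dyadic $a$ between $L^{-1/\theta}$ and $2(3B+1)$, count the queries with $a/2<w_t\le a$. They lie in $S_a$, which is covered by $|X^*|$ sets of diameter $O(a^{1/q})$. By (2) and Lemma B.2(2), their number is
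$$O\big(a^{d/q-d/\nu}\Lambda(L)+\log L\big).$$
Since $q<\nu$, summing over $a$ and adding Lemma D.2 gives $n_{\rm reg}\lesssim\Lambda(L)$.

Conversely, suppose the ball of radius $r\le1$ about $x\in C$ contains no sample. A smooth bump supported in that ball, with value one at $x$, has RKHS norm $O(r^{-\nu})$. By (5),
$$
\sigma_T(x)\gtrsim r^\nu.\tag{22}
$$
By Lemma 3.3(4), every point of $C$ is therefore within $O(L^{-1/(2\nu)})$ of a sample. A fixed closed cube in $C\setminus X^*$ then contains at least $c\Lambda(L)$ queries. Each has regret bounded below by a positive constant, and so is regular. Since $r_t\le2B$, both quantities in part 2 have order $\Lambda(L)$. The comparison with $\min\{T,N(\epsilon)\}$ follows from Lemma D.1 as in Step 4, now up to constants. ∎

*Proof of Theorem 3.5.* If $X^*$ is finite, Theorem A.2 gives Assumption 3.2. All queries are regular when $\epsilon=0$, so Proposition D.3 gives the weak convergence. The gap $\Delta$ is continuous and positive off a finite set. Hence $R_T/T\to\bar\Delta>0$.

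If $X^*$ is infinite, Theorem A.2 shows that it has a connected component with more than one point. Some coordinate projection of $X^*$, say the first, thus contains an interval of length $\ell>0$. Let
$$p(x)=\prod_{i\le t}\big(x^{(1)}-x_i^{(1)}\big).$$
By Chebyshev's bound for monic polynomials, $|p(x^*)|\ge(\ell/4)^t$ for some $x^*\in X^*$. The function $e^{-|x|^2/2}p$ vanishes at the samples, and (8) bounds its norm by $e^{O(t)}\sqrt{t!}$. By (5) and (7),
$$M_{t+1}\ge\tau(-B)\sigma_t(x^*)\ge e^{-O(t\log(t+1))}.$$
So $L\lesssim T\log T$. For large $T$ and $0<a\le2B$, (2) and Lemma B.2(1) give $\#\{t:r_t\ge a\}\lesssim\log^d(T/a)$. Integrating over $a$ yields $R_T\lesssim\log^dT$. ∎

*Proof of Theorem 3.6.* Part 1 is Proposition D.3(2) with $\epsilon=0$.

For part 2, choose disjoint cubes $Q_j\subset C$, $j\ge1$, with side $\asymp4^{-j}$ and within distance $O(4^{-j})$ of $x^*$. If $4^{-j\nu}\ge e^{-L/4}$, Lemma 3.3(4) gives $\sigma_T\lesssim4^{-j\nu}/\sqrt L$ on $Q_j$. By (22), $Q_j$ then contains at least $c\Lambda(L)$ samples. At least $cL$ indices $j$ qualify, so $T\gtrsim L\Lambda(L)$.

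For fixed $a>0$, (2) and Lemma B.2(2) show that only $O(\Lambda(L))$ queries have $r_t\ge a$. Since $L\to\infty$, this count is $o(T)$. Thus $\limsup R_T/T\le a$ for every $a>0$.

A nondegenerate objective satisfies the hypothesis of part 1 when $\nu>2$, and that of part 2 when $\nu\le2$. ∎

## Appendix E. Proof of Nugget Effect

*Proof of Theorem 4.1.* The initial design costs $O(1)$, while $\min\{T,N(\epsilon)\}\to\infty$. Parts 1 and 2 therefore follow from Proposition D.3.

It remains to bound $F_T$. Put $\ell=\log(1/\epsilon)$, so that $L\lesssim\ell$. Let $a=2^{-j}\epsilon^{1/3}$ with $j\ge0$, and put $a'=c_0a/(2\sqrt L)$. By (2), at most $3n+1$ queries have $a/2<r_t\le a$, where $n=P(S_a,a')$. Lemma B.1(3) gives $\omega_D(S_a)\le a\epsilon^\theta\le a'/2$.

Apply (12) with $\epsilon'=\max\{\epsilon,a'^2\}$. Since $\log(1+u)\ge u/2$ on $[0,1]$,
$$
\frac{na'^2}{4\epsilon'}\le D\log(1+T/\epsilon)\lesssim\ell,\qquad\text{so}\qquad n\lesssim\ell\,(1+\epsilon\ell/a^2).
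$$
Set $b=\ell\sqrt{\epsilon/T}$. Queries with $r_t<b$ cost at most $Tb$. Summing over the scales $a\ge b$ gives
$$
F_T\lesssim Tb+\ell\epsilon^{1/3}+\epsilon\ell^2/b\lesssim1+\ell\sqrt{\epsilon T}.\qquad∎
$$

*Proof of Theorem 4.2.* We may assume $\epsilon\ge1/T$ and $R_T\le\sqrt{\epsilon T}$, since otherwise the claim is immediate. Put $u^2=\epsilon/(\epsilon+R_T)\le1$.

We first show that small regret keeps EI large. Choose $x^*\in X^*$ and a direction $v$ pointing from $x^*$ into $C$. Define
$$
g(x)=e^{-|x|^2/2}\,\big(v\cdot(x-x^*)\big)\prod_{z\in X^*\setminus\{x^*\}}|x-z|^2 .
$$
This function lies in $\mathcal H$ for both kernels. It is Lipschitz and vanishes on $X^*$, so $g^2\lesssim\Delta$. By (5), $\sigma_t(x)\gtrsim u|g(x)|$ for all $t\le T$.

At $x=x^*+cuv$, with $c$ small, we get $\sigma_t(x)\gtrsim u^2$ and $\Delta(x)\lesssim u^2$. By (7), every query satisfies
$$
M_t\gtrsim u^2.\tag{23}
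$$

Next let $a=2\sqrt{\epsilon/T}$. Since $R_T\le\sqrt{\epsilon T}$, at least $T/2-T_0$ queries lie in $S_a$. By (23) and (1), $n=P(S_a,cu^2)\ge T/5$ for a small enough $c$. Assumption 3.2 holds with $q=2$, so $\omega_D(S_a)\le a$. Now (12) with $\epsilon'=\epsilon$ gives
$$
\frac T5\log(1+c^2u^4/\epsilon)\le D\log(1+T^2)+\frac{Ta^2}\epsilon\lesssim\log T .
$$
Hence $u^4\lesssim\epsilon\log T/T$. Therefore $1+R_T\ge\epsilon/u^2\gtrsim\sqrt{\epsilon T/\log T}$. ∎

*Proof of Corollary 4.3.* The choice $\epsilon=T^{-\beta}$ satisfies (3) with $\kappa=\max\{1,1/\beta\}$, and $N(\epsilon)=\Lambda(\beta\log T)=T^{o(1)}$. Part 1 follows from Theorems 4.1 and 4.2. For $\beta>1$ we have $F_T=O(1)$, so Theorem 4.1 gives part 2.

For part 3, if $\epsilon>T^{-1/2}$, then Theorem 4.2 gives $R_T\gtrsim T^{1/5}$. If $\epsilon\le T^{-1/2}$, then (3) holds with $\kappa=2$, and $\min\{T,N(\epsilon)\}\ge\Lambda(\frac12\log T)$ for large $T$. Theorem 4.1 and $F_T\ge0$ give the required lower bound. ∎

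## References

1. R. Berman, S. Boucksom and D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. *Acta Math.* 207, 2011.
2. L. Białas-Cież and J.-P. Calvi. Pseudo Leja sequences. *Ann. Mat. Pura Appl.* 191, 2012.
3. E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
4. Z. Błocki. Equilibrium measure of a product subset of $\mathbb C^n$. *Proc. Amer. Math. Soc.* 128, 2000.
5. T. Bloom, L. Bos, J.-P. Calvi and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. arXiv:1111.6418.
6. A. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12, 2011.
7. R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
8. S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.
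9. D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
10. T. Karvonen, S. Särkkä and K. Tanaka. Kernel-based interpolation at approximate Fekete points. arXiv:1912.07316.
11. Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.
12. V. Nguyen, S. Gupta, S. Rana, C. Li and S. Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. *ACML*, 2017.
13. I. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.* 64, 2016. (Derives sampling frequencies by balancing the decay of EI across finitely many noisy alternatives, a precedent for our use of $L$.)
14. G. Santin and B. Haasdonk. Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation. arXiv:1612.02672.
15. N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
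16. E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140, 2010.
17. E. Vazquez and S. Petit. Preprint, 2026; Lemma 4.2, Proposition 6.2 and Theorem 6.3, as cited in [11].
18. J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. G. Petra. Practical efficient global optimization is no-regret. arXiv:2603.25311. Revised as *On the cumulative regret of efficient global optimization*.
19. D. Yarotsky. Examples of inconsistency in optimization by expected improvement. arXiv:1109.1320.
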